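\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\exn}{{\bf E}}
\newcommand{\pr}{{\bf P}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}
\newcommand{\La}{\Lambda}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\deq}{\stackrel{d}{=}}
\newcommand{\Con}{{\bf [C$_{\boldsymbol{1}}$]}}
\newcommand{\Conn}{{\bf [C$_{\boldsymbol{2}}$]}}
\newcommand{\Mu}{{\bf [M]}}

\newtheorem{theo}{Theorem}
\newtheorem{lemo}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rema}{Remark}

\title{A M\"untz-type uniqueness theorem for record indicators in quasi-$F^\al$-schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The record indicators in Nevzorov's $F^\al$-scheme are independent. We ask whether the converse holds and, more generally, whether the law of the record times determines the distributions of the observations. We answer both questions for ``quasi-$F^\al$-schemes''. These are independent sequences whose reversed hazard rates differ from those in an $F^\al$-scheme with $s_n=\al_1+\cdots+\al_n\to\infty$ by factors that are uniformly bounded away from zero and infinity and are equicontinuous almost everywhere. The factors need not be close to one. If the M\"untz series $\sum 1/s_n$ diverges, then independence of the record indicators forces the distribution functions to be powers of one another. Moreover, among such schemes, the law of the indicators determines the sequence up to a monotone change of scale. If the series converges, both assertions fail, even for a sequence that agrees with an $F^\al$-scheme above a fixed threshold. We also show that a record event becomes asymptotically independent of all finite intersections of later record events, uniformly and in the ratio sense, in every quasi-$F^\al$-scheme with a flat threshold if and only if the series converges.

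\smallskip
{\em Key words and phrases:} records, $F^\al$-scheme, threshold scheme, characterization of distributions, M\"untz theorem.

\smallskip
{\em AMS Subject Classification:} 60G70, 62E10.
\end{abstract}

\section{Introduction and main results}

Throughout this paper, $\bX=\{X_n\}_{n\ge1}$ is a sequence of independent random variables (r.v.'s) with continuous distribution functions (d.f.'s) $F_n$. We write $M_n:=X_1\vee\cdots\vee X_n$ and define the upper record indicators by
\[
I_1:=1,\qquad I_n:=\ind(X_n>M_{n-1}),\quad n\ge2 .
\]
The sequence $\{I_n\}$ tells us when the records occur, but not how large they are. We are interested in how much its law says about the $F_n$'s.

If all the $F_n$'s coincide, then the $I_n$'s are independent and $\pr(I_n=1)=1/n$. This is the Dwass--R\'enyi theorem; see~\cite{Ne01} for it and for the general theory of records. Following the work of Yang~\cite{Ya75}, Nevzorov~\cite{Ne85} showed that independence persists in the {\em $F^\al$-scheme}, where $F_n=F^{\al_n}$ for a continuous d.f.\ $F$ and a positive sequence $\bal=\{\al_n\}_{n\ge1}$. In that case
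\begin{equation}\label{pn}
\pr(I_n=1)=p_n:=\frac{\al_n}{s_n},\qquad s_n:=\al_1+\cdots+\al_n .
\end{equation}

Two converse results are closest to ours. Nevzorov~\cite{Ne86} (see also~\cite{Ne01}) proved, under an overlap condition on the distributions, that $F_1,\ldots,F_{n-1}$ are powers of one another if $I_n$ is independent of $(I_1,\ldots,I_{n-1})$ {\em for every choice of $F_n$}. Borovkov and Pfeifer~\cite[Theorem~3]{BoPf95} showed that independence of $I_n$ and {\em the value $M_n$}, for all $n$, essentially characterizes the $F^\al$-scheme. The first hypothesis concerns a whole family of sequences and the second involves the sizes of the observations. Neither is a condition on the record indicators of one given sequence.

The work of He and Borovkov~\cite{HeBo20} suggests that those indicators carry rather little information. They introduced {\em threshold $F^\al$-schemes}, in which $F_n$ is required to be close to $F^{\al_n}$ only above a level $\ell_n$. They proved that the record indicators of such a sequence can be coupled with those of the $F^\al$-scheme so that the two eventually coincide, whatever happens below the thresholds. For a flat threshold, they also established asymptotic pairwise independence of the indicators.

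This leads to the following questions. Can the distributions be altered, say below a threshold, without changing the law of $\{I_n\}$ at all? In particular, can the indicators be exactly independent when $\bX$ is not an $F^\al$-scheme? We show that, in a broad class of sequences, the answers are governed by the series $\sum 1/s_n$, the one appearing in M\"untz's theorem on the completeness of the powers $x^{s_n}$.

Our main tool, Theorem~\ref{th1}, says that when the series diverges one can impose any ceiling on the first observations by conditioning on records at suitable times in the remote future. From it we derive the characterization of $F^\al$-schemes in Theorem~\ref{th2} and the uniqueness result in Theorem~\ref{th3}, which applies to dependent indicators as well. Corollary~\ref{co2} determines, within our class, when the pairwise result of~\cite{HeBo20} extends to arbitrarily many later records.

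We now describe the class. As in~\cite{HeBo20}, the exponents will always satisfy

\medskip
\Con~~$\lim_{n\to\infty}s_n=\infty$.
\medskip

\noindent
We call $\bX$ a {\em quasi-$F^\al$-scheme} if it meets the following condition.

\medskip
\Conn~~{\em There are a continuous d.f.\ $F$, a positive sequence $\bal$ satisfying \Con, a constant $C\ge1$ and Borel functions $g_n:(0,\infty)\to[1/C,C]$ such that
\begin{enumerate}
\item[\rm(i)] $\displaystyle F_n(x)=\exp\Bigl\{-\al_n\int_0^{-\ln F(x)}g_n(t)\,dt\Bigr\}$ for all $x\in\mathbb R$ and $n\ge1$;
\item[\rm(ii)] $\lim_{v\to t}\sup_{n\ge1}|g_n(v)-g_n(t)|=0$ for Lebesgue-almost all $t>0$.
\end{enumerate}}

Thus $g_n$ is the ratio of the reversed hazard measures $d\ln F_n$ and $d\ln F^{\al_n}$, and the $F^\al$-scheme corresponds to $g_n\equiv1$. The constant $C$ is arbitrary, and the $g_n$'s need not converge.

Here are three examples. Condition \Conn\ holds with $\al_n\equiv1$ if the $X_n$'s have equicontinuous densities on $[0,1]$ that are uniformly bounded away from $0$ and $\infty$ (see the proof of Corollary~\ref{co1}). It also holds with $\al_n\equiv1$ for standard logistic observations shifted by an arbitrary bounded trend $c_n$, in which case $1/g_n(t)=1+(e^{-c_n}-1)e^{-t}$. Finally, if $0<F(\ell)<1$, then a quasi-$F^\al$-scheme with $g_n=1$ on $(0,-\ln F(\ell))$ for all $n$ is a threshold scheme in the sense of~\cite{HeBo20}, with flat threshold~$\ell$.

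\begin{rema}\label{re1}
Some restriction on the $F_n$'s is necessary, as an example of a well-known type shows. Let $X_n$ be uniform on $(n,n+1)$ with probability $1/n$, and uniform on $(-n-1,-n)$ otherwise. The supports are disjoint, yet $\{I_n\}$ has the same law as for identically distributed observations. We do not know whether part~(ii) of \Conn\ can be dropped from our results.
\end{rema}

The M\"untz condition is

\medskip
\Mu~~$\sum_{n\ge1}1/s_n=\infty$.
\medskip

\noindent
It holds for bounded $\bal$ and fails for $\al_n=n^\gamma$, $\gamma>0$. For $\al_n=\ln^\gamma(n+1)$, it holds iff $\gamma\le1$.

Set $\Fc_k:=\si(X_1,\ldots,X_k)$. The letter $A$ will always denote a finite non-empty set of positive integers, and we put
\[
\Rc_A:=\{I_n=1\mbox{ for all }n\in A\},\qquad \La(A):=\sum_{n\in A}\frac1{s_n}.
\]
Under \Conn, all the events $\Rc_A$ have positive probability.

\begin{theo}\label{th1}
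Let $\bX$ satisfy \Conn.
\begin{enumerate}
\item[\rm(i)] If $k<\min A$ and $B\in\Fc_k$, then
\[
|\pr(B\,|\,\Rc_A)-\pr(B)|\le 2C^2\ln(2C^4)\,s_k\La(A).
\]
\item[\rm(ii)] If \Mu\ holds then, for any $x$ with $0<F(x)<1$, there are sets $A_1,A_2,\ldots$ such that $\min A_r\to\infty$ and, for every $k\ge1$,
\[
\lim_{r\to\infty}\sup_{B\in\Fc_k}\bigl|\pr(B\,|\,\Rc_{A_r})-\pr(B\,|\,M_k\le x)\bigr|=0.
\]
\end{enumerate}
\end{theo}

So, when \Mu\ fails, the effect of the events $\Rc_A$ on $X_1,\ldots,X_k$ vanishes uniformly as $\min A\to\infty$. When \Mu\ holds, arbitrarily remote record times can substitute for information about the value of $M_k$. This allows us to remove $M_k$ from the Borovkov--Pfeifer characterization.

\begin{theo}\label{th2}
\begin{enumerate}
\item[\rm(i)] Let $\bX$ satisfy \Conn\ and \Mu, and let $k\ge2$. Then $I_k$ is independent of $\{I_n\}_{n>k}$ iff $F_k=(F_1\cdots F_{k-1})^\gamma$ for some $\gamma>0$. In particular, the record indicators are jointly independent iff $F_n=F_1^{\beta_n}$, $n\ge1$, for some positive numbers $\beta_n$.
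\item[\rm(ii)] Let $\bal$ satisfy \Con\ but not \Mu, let $F$ be a continuous d.f., and let $0<F(\ell)<1$. Then there is a quasi-$F^\al$-scheme in which $F_n=F^{\al_n}$ for $n\ge2$, $F_1=F^{\al_1}$ on $[\ell,\infty)$, and $F_1$ is not a power of $F$, but whose record indicators are independent and satisfy~\eqref{pn}.
\end{enumerate}
\end{theo}

A special case is the following converse to the Dwass--R\'enyi theorem.

\begin{coro}\label{co1}
Suppose that the $X_n$'s take values in $[0,1]$ and have densities that are uniformly bounded away from $0$ and $\infty$ there and are equicontinuous at almost every point. If the record indicators are independent and $\pr(I_n=1)=1/n$ for all $n$, then the $X_n$'s are identically distributed.
\end{coro}

Applying one increasing transformation to all the observations does not change the record times. The next theorem shows that, under our conditions, this is the only information lost. We mark the objects related to a second sequence $\bX^*$ with asterisks.

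\begin{theo}\label{th3}
Let each of $\bX$ and $\bX^*$ satisfy \Conn\ and \Mu, with possibly different pairs $(F,\bal)$ and $(F^*,\bal^*)$. Then $\{I_n\}_{n\ge1}\deq\{I^*_n\}_{n\ge1}$ iff
\begin{equation}\label{equiv}
F_1(X_n)\deq F_1^*(X_n^*)\quad\mbox{for all }n\ge1.
\end{equation}
In particular, within this class, $F_1$ and the law of the record indicators determine all the $F_n$'s.
\end{theo}

By Theorem~\ref{th2}(ii), uniqueness among quasi-$F^\al$-schemes breaks down for every $\bal$ that violates \Mu.

Lastly, we return to flat thresholds. Put
\[
\Delta_k:=\sup_{A\subset(k,\infty)}\biggl|\frac{\pr(\Rc_A\,|\,I_k=1)}{\pr(\Rc_A)}-1\biggr|.
\]
Theorem~3 in~\cite{HeBo20} states that this supremum, when restricted to one-point sets $A$, vanishes as $k\to\infty$. It assumes a growth condition on $\bal$, which holds for instance when $\al_n\equiv1$. For the unrestricted supremum we have the following criterion.

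\begin{coro}\label{co2}
Let $F$ be a continuous d.f., let $0<F(\ell)<1$, and let $\bal$ satisfy \Con. The relation $\lim_{k\to\infty}\Delta_k=0$ holds for every quasi-$F^\al$-scheme with $F_n=F^{\al_n}$ on $[\ell,\infty)$, $n\ge1$, iff $\sum_{n\ge1}1/s_n<\infty$.
\end{coro}

\begin{rema}\label{re2}
If $g_n\equiv1$ for all but finitely many $n$, then Theorem~\ref{th2}(i) can be deduced from M\"untz's theorem itself. In general, the d.f.'s of the maxima are not powers of one function, and that theorem does not apply. Its role is taken by Lemma~\ref{le3} below. For an exact $F^\al$-scheme, the lemma reduces to the weak law of large numbers for sums of independent exponential r.v.'s, which is the mechanism behind the constructive approaches to M\"untz's theorem in~\cite{Fe68,HiWi49}. Under \Conn, conditioning on $b$ records distorts the joint density of the summands by a factor that can be exponentially large in~$b$. We control this factor by choosing record times that are sparse, although the sum of $1/s_n$ over them still diverges. The proof of Theorem~\ref{th2}(ii) uses the classical Blaschke product construction from the necessity part of M\"untz's theorem, cf.~\cite[Ch.~15]{Ru87}.
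\end{rema}

\section{Proofs}

It is convenient to pass to the r.v.'s $T_n:=-\ln F(X_n)$ and their minima $L_n:=T_1\wedge\cdots\wedge T_n$. Set
\[
H_n(t):=\al_n\int_0^tg_n(v)\,dv,\quad
\bar g_n:=\frac1{s_n}\sum_{j=1}^n\al_jg_j,\quad
S_n(t):=\sum_{j=1}^nH_j(t)=s_n\int_0^t\bar g_n(v)\,dv,
\]
and $S_0:=0$. By \Conn(i), one has $\pr(T_n>t)=e^{-H_n(t)}$ and $\pr(L_n>t)=e^{-S_n(t)}$ for $t\ge0$. There are a.s.\ no ties among the $T_n$'s, so the upper records of $\bX$ are a.s.\ the lower records of $\{T_n\}$.

We call $t$ {\em regular} if the relation in \Conn(ii) holds at $t$. The functions $\bar g_n$ are convex combinations of the $g_j$'s. Hence they take values in $[1/C,C]$ and are equicontinuous at each regular point.

For $B\in\Fc_k$, write $\pi_k(B,t):=\pr(B\,|\,L_k>t)$. Then $\pi_k(B,0)=\pr(B)$, and $\pi_k(B,t)=\pr(B\,|\,M_k\le x)$ when $F(x)=e^{-t}$. As the conditioning events are nested,
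\begin{equation}\label{Lip}
|\pi_k(B,t)-\pi_k(B,v)|\le1-e^{-|S_k(t)-S_k(v)|}\le 1\wedge (Cs_k|t-v|).
\end{equation}
We will also use the formula
\begin{equation}\label{share}
\pr(T_j=L_n\,|\,L_n>t)=\int_t^\infty e^{-(S_n(v)-S_n(t))}\,dH_j(v),\qquad j\le n.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th1}]
The proof rests on three lemmata. For $A=\{n_1<\cdots<n_b\}$, denote by $\pr_A$ and $\exn_A$ the conditional probability and expectation given $\Rc_A$. Put $\tau_{b+1}:=0$ and, for $1\le i\le b$,
\[
\si_i:=s_{n_i},\quad \tau_i:=T_{n_i},\quad \xi_i:=S_{n_i}(\tau_i)-S_{n_i}(\tau_{i+1}),\quad Y_i:=\xi_1+\cdots+\xi_i .
\]
Let $w_n:=g_n/\bar g_n$, so that $C^{-2}\le w_n\le C^2$. We denote by $\Gamma_j$ a sum of $j$ independent standard exponential r.v.'s.

\begin{lemo}\label{le1}
{\rm(i)} If $k<n_1$ and $B\in\Fc_k$, then
\begin{equation}\label{mix}
\pr_A(B)=\exn_A\,\pi_k(B,\tau_1).
\end{equation}
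{\rm(ii)} For $j\le b$, the conditional $\pr_A$-density of $(\xi_1,\ldots,\xi_j)$ given $\tau_{j+1}=u$ is proportional to
\begin{equation}\label{dens}
W(y)\,e^{-(y_1+\cdots+y_j)},\quad y\in(0,\infty)^j,\qquad W(y):=\prod_{i=1}^jw_{n_i}(t_i),
\end{equation}
where $t_{j+1}:=u$ and $t_j,\ldots,t_1$ are defined recursively by $S_{n_i}(t_i)=S_{n_i}(t_{i+1})+y_i$. Consequently,
\begin{equation}\label{dom}
\pr_A(Y_j\in\cdot\,)\le C^{4j}\,\pr(\Gamma_j\in\cdot\,).
\end{equation}
\end{lemo}

\begin{proof}
Set $n_0:=0$. Up to a null set, $\Rc_A$ is the event that $\tau_1>\cdots>\tau_b$ and $T_n>\tau_i$ whenever $n_{i-1}<n<n_i$. On this event, $(\tau_1,\ldots,\tau_b)$ therefore has the sub-probability density
\begin{equation}\label{joint}
\prod_{i=1}^b\al_{n_i}g_{n_i}(t_i)\,e^{-(S_{n_i}(t_i)-S_{n_{i-1}}(t_i))}
=\prod_{i=1}^b\al_{n_i}g_{n_i}(t_i)\,e^{-(S_{n_i}(t_i)-S_{n_i}(t_{i+1}))}
\end{equation}
for $t_1>\cdots>t_b>t_{b+1}:=0$. The first $k$ observations enter $\Rc_A$ only through the requirement $L_k>\tau_1$. So intersecting $\Rc_A$ with $B$ multiplies~\eqref{joint} by $\pi_k(B,t_1)$, which proves~\eqref{mix}.

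The variables $t_1,\ldots,t_j$ appear only in the first $j$ factors on the right-hand side of~\eqref{joint}, and these factors do not involve $t_{j+2},\ldots,t_b$. The substitution $y_i=S_{n_i}(t_i)-S_{n_i}(t_{i+1})$, $i\le j$, is a triangular bi-Lipschitz map of $\{t_1>\cdots>t_j>u\}$ onto $(0,\infty)^j$, with Jacobian $\prod_{i\le j}\si_i\bar g_{n_i}(t_i)$. This gives~\eqref{dens}. The bound~\eqref{dom} follows since $C^{-2j}\le W\le C^{2j}$.
\end{proof}

Put $d_j:=1/\si_j-1/\si_{j+1}>0$ for $j<b$, and $d_b:=1/\si_b$. By the definition of $\xi_i$,
\begin{equation}\label{Z}
Z:=\sum_{i=1}^b\frac{\xi_i}{\si_i}=\sum_{i=1}^b\int_{\tau_{i+1}}^{\tau_i}\bar g_{n_i}(t)\,dt\ge\frac{\tau_1}{C}\qquad \pr_A\mbox{-a.s.},
\end{equation}
while summation by parts yields
\begin{equation}\label{Abel}
Z=\sum_{j=1}^bd_jY_j,\qquad \La(A)=\sum_{j=1}^bd_j\,j .
\end{equation}
Jensen's inequality and~\eqref{dom} give $\exn_AY_j\le2\ln\exn_Ae^{Y_j/2}\le2j\ln(2C^4)$. Hence
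\begin{equation}\label{mean}
\exn_A\tau_1\le2C\ln(2C^4)\,\La(A).
\end{equation}
Together with~\eqref{Lip} and~\eqref{mix}, this proves part~(i) of the theorem.

For part~(ii), we first select the times at which records will be prescribed. Call a set $N$ of positive integers {\em large} if $\sum_{n\in N}1/s_n=\infty$.

\begin{lemo}\label{le2}
Assume \Con. Let $N_0$ be large, and let $z_n$, $n\in N_0$, be points of a compact metric space. Then $N_0$ has a large subset $\{\nu_1<\nu_2<\cdots\}$ such that $z_{\nu_i}$ converges and $i/s_{\nu_i}\to0$ as $i\to\infty$.
\end{lemo}

\begin{proof}
There is a point $z$ such that $\{n\in N_0:z_n\in V\}$ is large for every neighbourhood $V$ of $z$. Otherwise, by compactness, $N_0$ would be a finite union of sets that are not large. Choose finite sets $N_1,N_2,\ldots\subset N_0$, each lying to the right of the previous one, such that $\La(N_l)\ge1$ and $z_n$ is within distance $1/l$ of $z$ for $n\in N_l$. Their union $N$ is large, and $z_n\to z$ along $N$.

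It remains to thin out $N$. For $m\ge0$, let $K_m$ be the size of the group $\{n\in N:2^m\le s_n<2^{m+1}\}$, which is finite by \Con. Since $N$ is large, the numbers $a_m:=1\wedge(2^{-m}K_m)$ have an infinite sum. Take $\varepsilon_m\in(0,1]$ with $\varepsilon_m\to0$ and $\sum\varepsilon_ma_m=\infty$, and retain $\lfloor\varepsilon_ma_m2^m\rfloor$ elements of the $m$th group. The retained set $\{\nu_i\}$ is large, because
\[
\sum_i\frac1{s_{\nu_i}}\ge\sum_{m\ge0}(\varepsilon_ma_m2^m-1)2^{-m-1}=\infty .
\]
If $\nu_i$ is in the $m$th group, then $i/s_{\nu_i}\le2^{-m}\sum_{l\le m}\varepsilon_l2^l$, which vanishes as $m\to\infty$.
\end{proof}

The next lemma is the main step. It shows that conditioning on records at such times pins down the value of the earliest of them.

\begin{lemo}\label{le3}
Assume \Conn. Let $\nu_1<\nu_2<\cdots$ be such that $i/s_{\nu_i}\to0$ and $\bar g_{\nu_i}(t)\to h(t)$ at every regular $t$, and put $U(t):=\int_0^th(v)\,dv$. Let $A_r\subset\{\nu_i:i>r\}$ satisfy $\La(A_r)\to\lambda\in(0,\infty)$ as $r\to\infty$. Then, for every $\varepsilon>0$,
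\[
\pr_{A_r}\bigl(|\tau_1-U^{-1}(\lambda)|>\varepsilon\bigr)\to0 .
\]
\end{lemo}

\begin{proof}
Since $1/C\le h\le C$ a.e., $U$ is a bi-Lipschitz bijection of $[0,\infty)$. It thus suffices to prove that $U(\tau_1)\to\lambda$ in probability. We use the above notation with $A=A_r$. Note that
\begin{equation}\label{thin}
\max_{j\le b}\frac{j}{\si_j}\le\kappa_r:=\sup_{i>r}\frac{i}{s_{\nu_i}}\to0 ,
\end{equation}
and that $b\to\infty$ because $\La(A)\le b\kappa_r$.

\smallskip
{\em Step 1: a rough bound.} Let $\rho(y):=y-1-\ln y$. By the Chernoff bound, $e^{-j\rho(y)}$ dominates $\pr(\Gamma_j\ge yj)$ for $y\ge1$ and $\pr(\Gamma_j\le yj)$ for $0<y\le1$. Fix $K\ge2$ such that $\rho(K)\wedge\rho(1/K)\ge1+4\ln C$. Then~\eqref{dom} gives
\begin{equation}\label{rough}
\pr_A\bigl(Y_j\notin[j/K,Kj]\bigr)\le2e^{-j},\qquad j\le b .
\end{equation}

\smallskip
{\em Step 2: the good levels.} Set $\bar t:=C(K\lambda+1)$ and fix $\theta\in(0,1)$. Let $c:=\rho(1-\theta)\wedge\rho(1+\theta)>0$, and choose $\eta\in(0,1)$ with $\eta(2+4\ln C)\le c/4$.

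Call an open interval in $(0,\infty)$ {\em flat} if $g_n(t)\le e^\eta g_n(v)$ for all $n$ and all $t,v$ in it. The same inequality then holds for the $\bar g_n$'s. Every regular point lies in a flat interval, so the points of $[0,\bar t\,]$ lying in no flat interval form a compact null set. Cover this set by open intervals $J_1,\ldots,J_q$ of total length at most $\theta$. The set
\[
G:=[0,\bar t\,]\setminus(J_1\cup\cdots\cup J_q)
\]
is compact and is covered by flat intervals. Hence there is $\delta>0$ such that, for each $u\in G$, the segment $[u,u+\delta]$ lies in a flat interval. Thus
\begin{equation}\label{osc}
\bigl|\ln\bigl(w_n(t)/w_n(u)\bigr)\bigr|\le2\eta,\qquad u\in G,\quad t\in[u,u+\delta],\quad n\ge1 .
\end{equation}
None of these choices depends on $r$.

\smallskip
{\em Step 3: a sharp bound at the good levels.} Let $r$ be so large that $CK\kappa_r\le\eta\delta$. Consider the density~\eqref{dens} with $u\in G$, on the set where $y_1+\cdots+y_j\le Kj$. If $\eta j<i\le j$ then, by~\eqref{thin},
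\[
0<t_i-u\le C\sum_{l=i}^j\frac{y_l}{\si_l}\le\frac{CKj}{\si_i}\le\frac{CK}{\eta}\cdot\frac{i}{\si_i}\le\delta ,
\]
so~\eqref{osc} applies to the $i$th factor of $W$. There are at most $\eta j$ other factors, and each differs from $w_{n_i}(u)$ by a factor of at most $C^4$. With $W_0:=\prod_{i\le j}w_{n_i}(u)$, we obtain on this set that
\[
\bigl|\ln(W(y)/W_0)\bigr|\le\eta j(2+4\ln C)\le cj/4 .
\]
By Markov's inequality, $\pr(\Gamma_j\le Kj)\ge1/2$. The integral of~\eqref{dens} is therefore at least $W_0e^{-cj/4}/2$, and for $u\in G$ we get
\begin{align}
\pr_A\bigl(|Y_j-j|>\theta j,\ Y_j\le Kj\,\big|\,\tau_{j+1}=u\bigr)
&\le2e^{cj/2}\,\pr(|\Gamma_j-j|>\theta j)\notag\\
&\le4e^{-cj/2}.\label{sharp}
\end{align}

Fix $j_0$ such that $\sum_{j\ge j_0}(2e^{-j}+4e^{-cj/2})\le\theta$, and let $r$ be so large that $b\ge j_0$. By~\eqref{rough} and~\eqref{sharp}, with $\pr_A$-probability at least $1-\theta$ the following holds for all $j\in[j_0,b]$:
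\begin{equation}\label{good}
j/K\le Y_j\le Kj,\qquad\mbox{and}\qquad |Y_j-j|\le\theta j\ \mbox{ if }\tau_{j+1}\in G .
\end{equation}
From now on we work on this event.

\smallskip
{\em Step 4: summation.} For $j<j_0$, both $Y_j$ and $j$ lie in $[0,Kj_0]$. Also, $\sum_jd_j=1/\si_1\le\kappa_r$. So~\eqref{Z} and~\eqref{Abel} give, for all large $r$,
\[
\tau_1\le CZ\le C\bigl(Kj_0\kappa_r+K\La(A)\bigr)\le\bar t .
\]
Hence each $\tau_{j+1}$ belongs to $G$ or to one of the $J_l$'s.

By~\eqref{Abel}, $|Z-\La(A)|\le\sum_jd_j|Y_j-j|$. The terms with $j<j_0$ contribute at most $Kj_0\kappa_r$ to this sum. Those with $j\ge j_0$ and $\tau_{j+1}\in G$ contribute at most $\theta\La(A)$. For a given $l$, the indices $j\in[j_0,b]$ with $\tau_{j+1}\in J_l$, if there are any, form an interval $[j',j'']$, since the $\tau_i$'s decrease. Interchanging the order of summation, we find
\[
\sum_{j=j'}^{j''}d_jY_j\le\frac{Y_{j'}}{\si_{j'}}+\sum_{i=j'+1}^{j''}\frac{\xi_i}{\si_i}
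\le K\kappa_r+C(\tau_{j'+1}-\tau_{j''+1})\le K\kappa_r+C|J_l| .
\]
For these indices, $|Y_j-j|\le KY_j$ by~\eqref{good}. Adding up the contributions yields
\[
|Z-\La(A)|\le\theta\bigl(\La(A)+KC\bigr)+(Kj_0+K^2q)\kappa_r .
\]
On the other hand, by~\eqref{Z},
\[
|Z-U(\tau_1)|\le\int_0^{\bar t}\sup_{i>r}|\bar g_{\nu_i}(t)-h(t)|\,dt,
\]
which vanishes as $r\to\infty$ by dominated convergence. We conclude that, for all large~$r$,
\[
\pr_A\bigl(|U(\tau_1)-\lambda|\le\theta(\lambda+KC+1)\bigr)\ge1-\theta .
\]
As $\theta$ is arbitrary and $K$ does not depend on it, Lemma~\ref{le3} is proved.
\end{proof}

Now assume \Mu. Apply Lemma~\ref{le2} with $N_0=\{1,2,\ldots\}$, taking for $z_n$ the restriction of $\bar g_n$ to the positive rationals. This is a point of a countable product of copies of $[1/C,C]$. By equicontinuity, the resulting sequence $\bar g_{\nu_i}$ converges at every regular point, so $h$ and $U$ are defined as in Lemma~\ref{le3}.

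Given $t>0$, let
\begin{equation}\label{Ar}
A_r:=\{\nu_{r+1},\ldots,\nu_{r+b}\},\quad\mbox{with the least $b$ such that }\La(A_r)\ge U(t).
\end{equation}
Such a $b$ exists because $\{\nu_i\}$ is large, and $\La(A_r)\to U(t)$ by \Con. Lemma~\ref{le3} shows that $\tau_1\to t$ in $\pr_{A_r}$-probability. By~\eqref{Lip} and~\eqref{mix}, it follows that
\begin{equation}\label{lim}
\sup_{B\in\Fc_k}|\pr_{A_r}(B)-\pi_k(B,t)|\to0,\qquad k\ge1 .
\end{equation}
It remains to take $t=-\ln F(x)$. Theorem~\ref{th1} is proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
(i) If $I_k$ is independent of $\{I_n\}_{n>k}$, then~\eqref{lim} implies that
\begin{equation}\label{const}
\pr(I_k=1\,|\,L_k>t)=\pr(I_k=1)=:p\in(0,1),\qquad t\ge0 .
\end{equation}
By~\eqref{share}, this means that $\int_t^\infty e^{-S_k}dH_k=p\int_t^\infty e^{-S_k}dS_k$ for all $t\ge0$, that is, $H_k=pS_k$. Hence $H_k=\gamma S_{k-1}$ with $\gamma=p/(1-p)$, or equivalently $F_k=(F_1\cdots F_{k-1})^\gamma$.

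Conversely, the last identity implies~\eqref{const} by~\eqref{share}. Then~\eqref{mix} shows that $I_k$ is independent of all the events $\Rc_A$ with $A\subset(k,\infty)$. These events form a $\pi$-system generating $\si(I_n:n>k)$, so $I_k$ is independent of $\{I_n\}_{n>k}$. The assertion on joint independence follows by induction on $k$.

\medskip
(ii) Since $\sum1/s_n<\infty$, the product in
\[
\Psi(z):=\frac1{(1+z)^2}\prod_{n\ge1}\frac{s_n-z}{s_n+z}
\]
converges locally uniformly in $\{{\rm Re}\,z\ge0\}$. In that half-plane, $|\Psi(z)|\le|1+z|^{-2}$ and $\Psi(\bar z)=\overline{\Psi(z)}$, while $\Psi(0)=1$. By the Paley--Wiener theorem \cite[Theorem~19.2]{Ru87}, a function in the Hardy space $H^2$ of the right half-plane is the Laplace transform of the inverse Fourier transform of its boundary values, and the latter vanishes a.e.\ on $(-\infty,0)$. Setting $a:=-\ln F(\ell)>0$, we see that
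\[
\psi(t):=\frac1{2\pi}\int_{-\infty}^\infty\Psi(iy)e^{iy(t-a)}\,dy
\]
is a real continuous function such that $|\psi|\le1/2$, $\psi=0$ on $(-\infty,a]$, $\psi\not\equiv0$, and
\begin{equation}\label{orth}
\int_0^\infty\psi(t)e^{-s_nt}\,dt=e^{-as_n}\Psi(s_n)=0,\qquad n\ge1 .
\end{equation}

In particular, $f(t):=\al_1e^{-\al_1t}(1+\psi(t))$ is a probability density on $(0,\infty)$. Define the $F_n$'s by \Conn(i) with
\[
g_1(t):=\frac{f(t)}{\al_1\int_t^\infty f(v)\,dv},\qquad g_n\equiv1,\quad n\ge2 ,
\]
so that $T_1$ has density $f$. The function $g_1$ is continuous with values in $[1/3,3]$, so \Conn\ holds. It equals $1$ on $(0,a]$ but is not identically~$1$. Therefore $F_1=F^{\al_1}$ on $[\ell,\infty)$, and $F_1$ is not a power of $F$.

Let $A=\{n_1<\cdots<n_b\}$ with $n_1\ge2$, and put $\si_0:=s_1$. Then $\pr(\Rc_A\,|\,T_1=t)=\Phi_1(t)$, where $\Phi_{b+1}:=1$ and
\[
\Phi_i(t):=\al_{n_i}\int_0^te^{-(\si_i-\si_{i-1})v}\,\Phi_{i+1}(v)\,dv,\qquad 1\le i\le b .
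\]
By backward induction, $\Phi_i$ is a linear combination of the functions $e^{-(\si_l-\si_{i-1})t}$, $i-1\le l\le b$. So $e^{-\al_1t}\Phi_1(t)$ is a linear combination of $e^{-\si_lt}$, $0\le l\le b$, and~\eqref{orth} gives
\[
\pr(\Rc_A)=\int_0^\infty f(t)\Phi_1(t)\,dt=\int_0^\infty\al_1e^{-\al_1t}\Phi_1(t)\,dt .
\]
The right-hand side is the probability of $\Rc_A$ in the $F^\al$-scheme. These probabilities determine the law of $\{I_n\}$, so that law is the same as in the $F^\al$-scheme. Theorem~\ref{th2} is proved.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co1}]
Let the densities satisfy $c\le f_n\le1/c$. Take $F(x)=x$ on $[0,1]$ and $\al_n\equiv1$. Then \Conn(i) holds with
\[
g_n(t)=xf_n(x)/F_n(x)\in[c^2,c^{-2}],\qquad x=e^{-t}.
\]
The functions $x/F_n(x)$ are Lipschitz on compact subsets of $(0,1]$, uniformly in $n$, so \Conn(ii) holds too. Condition \Mu\ is clear. By Theorem~\ref{th2}(i), $F_n=F_1^{\beta_n}$ with $\beta_1=1$. Now~\eqref{pn} gives $\beta_n/(\beta_1+\cdots+\beta_n)=1/n$, whence $\beta_n\equiv1$.
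\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
We have $F_1(X_n)=e^{-H_1(T_n)}$, so the sequences $\{F_1(X_n)\}$ and $\bX$ a.s.\ have the same record indicators. This proves the sufficiency of~\eqref{equiv}. Moreover,
\begin{equation}\label{norm}
\pr\bigl(F_1(X_n)\le e^{-y}\bigr)=\exp\{-H_n(H_1^{-1}(y))\},\qquad y\ge0,
\end{equation}
and the right-hand side equals $F_n(x)$ when $e^{-y}=F_1(x)$. So the last assertion of the theorem follows from the first.

Suppose now that the two sequences of indicators have the same law. Since $\sum1/(s_n\wedge s_n^*)=\infty$, we may assume by symmetry that $N_0:=\{n:s_n\le s_n^*\}$ is large. Apply Lemma~\ref{le2} with $z_n$ consisting of the ratio $s_n/s_n^*$ and the restrictions of $\bar g_n$ and $\bar g_n^*$ to the positive rationals. We obtain a large set $\{\nu_i\}$ such that
\[
i/s^*_{\nu_i}\le i/s_{\nu_i}\to0,\qquad s_{\nu_i}/s^*_{\nu_i}\to\gamma\in[0,1],
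\]
while $\bar g_{\nu_i}\to h$ and $\bar g^*_{\nu_i}\to h^*$ at the respective regular points. For $t>0$, define $A_r$ by~\eqref{Ar}. Then~\eqref{lim} holds for $\bX$, and $\La^*(A_r)\to\gamma U(t)$. We consider two cases.

\smallskip
{\em Case 1: $\gamma=0$.} By Theorem~\ref{th1}(i) applied to $\bX^*$,
\[
\pr(I_k=1\,|\,\Rc_{A_r})=\pr(I_k^*=1\,|\,\Rc^*_{A_r})\to\pr(I_k^*=1)=\pr(I_k=1).
\]
Comparing this with~\eqref{lim}, we get~\eqref{const} for all $k\ge2$. As in the proof of Theorem~\ref{th2}(i), it follows that $F_n=F_1^{\beta_n}$ and that the $I_n$'s are independent. So the $I^*_n$'s are independent too, and Theorem~\ref{th2}(i) gives $F_n^*=(F_1^*)^{\beta_n^*}$. Since $\beta_1=\beta_1^*=1$ and the record probabilities agree, \eqref{pn} shows that $\beta_n=\beta_n^*$ for all $n$. Thus both r.v.'s in~\eqref{equiv} have the d.f.\ $y^{\beta_n}$, $y\in[0,1]$.

\smallskip
{\em Case 2: $\gamma>0$.} Now Lemma~\ref{le3} applies to $\bX^*$ with the same sets $A_r$. Hence~\eqref{lim} holds for $\bX^*$ with $t$ replaced by
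\[
\varphi(t):=(U^*)^{-1}(\gamma U(t)).
\]
For $j\le n$, the event $\{T_j=L_n\}$ coincides a.s.\ with $\{I_j=1,\ I_{j+1}=\cdots=I_n=0\}$. Its conditional probability given $\Rc_{A_r}$ is therefore determined by the law of the indicators. Letting $r\to\infty$, we obtain
\begin{equation}\label{match}
\pr(T_j=L_n\,|\,L_n>t)=\pr(T^*_j=L^*_n\,|\,L^*_n>\varphi(t)),\qquad t>0,\quad j\le n .
\end{equation}

By~\eqref{share}, the left-hand side multiplied by $s_n$ equals
\[
\int_0^\infty\al_jg_j(t+y/s_n)\exp\Bigl\{-\int_0^y\bar g_n(t+z/s_n)\,dz\Bigr\}\,dy .
\]
The integrand is at most $C\al_je^{-y/C}$. If $t$ is regular, $j$ is fixed and $n=\nu_i\to\infty$, then equicontinuity and dominated convergence show that the integral tends to $\al_jg_j(t)/h(t)$. The same computation applies to $\bX^*$ if $\varphi(t)$ is regular for that sequence, which is so for a.e.\ $t$ because $\varphi$ is bi-Lipschitz. Thus~\eqref{match} yields
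\[
\frac{\al_jg_j(t)}{h(t)}=\gamma\,\frac{\al_j^*g_j^*(\varphi(t))}{h^*(\varphi(t))}\qquad\mbox{for a.e. }t>0 .
\]
With $t=U^{-1}(z)$, this says that the Lipschitz functions $H_j(U^{-1}(z))$ and $H_j^*((U^*)^{-1}(\gamma z))$ have equal derivatives a.e. Both vanish at $z=0$, so $H_j=H_j^*\circ\varphi$ for every $j$. Consequently $H_n\circ H_1^{-1}=H_n^*\circ(H_1^*)^{-1}$, and~\eqref{equiv} follows from~\eqref{norm}. Theorem~\ref{th3} is proved.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co2}]
Let $a:=-\ln F(\ell)$, $p_k=\al_k/s_k$ and $Q_k(t):=\pr(I_k=1\,|\,L_k>t)$. Since $dH_k\le C^2p_k\,dS_k$, formula~\eqref{share} gives $Q_k\le C^2p_k$. For $t\le a$ we have $H_n(t)=\al_nt$, and the same formula gives
\[
Q_k(t)=p_k+e^{-s_k(a-t)}\bigl(Q_k(a)-p_k\bigr).
\]
Therefore
\begin{equation}\label{Q}
|Q_k(t)/p_k-1|\le C^2e^{-s_k(a-t)^+},\qquad t\ge0 .
\end{equation}
In particular, $\pr(I_k=1)/p_k=Q_k(0)/p_k\to1$. Note also that the ratio in the definition of $\Delta_k$ equals $\pr_A(I_k=1)/\pr(I_k=1)$.

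Suppose that $\sum1/s_n<\infty$. By~\eqref{mix}, \eqref{Q}, Markov's inequality and~\eqref{mean}, for any $A\subset(k,\infty)$,
\begin{align*}
\Bigl|\frac{\pr_A(I_k=1)}{p_k}-1\Bigr|
&\le C^2\bigl(e^{-s_ka/2}+\pr_A(\tau_1>a/2)\bigr)\\
&\le C^2e^{-s_ka/2}+\frac{4C^3\ln(2C^4)}a\sum_{n>k}\frac1{s_n}.
\end{align*}
The right-hand side does not depend on $A$ and vanishes as $k\to\infty$. Hence $\Delta_k\to0$.

Suppose now that \Mu\ holds. Then $p_k\le1/2$ for infinitely many $k$, as otherwise $s_k$ would grow at least geometrically. Choose $k_1<k_2<\cdots$ such that $p_{k_i}\le1/2$ and $s_{k_i}\le s_{k_{i+1}}/4$ for all $i$. Set $g_n(t):=1+\ind(t>a)$ for $n\in\{k_1,k_2,\ldots\}$, and $g_n\equiv1$ otherwise. This defines a quasi-$F^\al$-scheme with $F_n=F^{\al_n}$ on $[\ell,\infty)$. For $k=k_i$, $i\ge2$, and $t>a$, we have
\[
H_k'(t)=2\al_k,\qquad S_k'(t)\le s_k+\al_k+s_{k_{i-1}}\le\tfrac74s_k ,
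\]
so $Q_k(a)\ge\frac87p_k$ by~\eqref{share}. Theorem~\ref{th1}(ii) with $x=\ell$ shows that $\Delta_k\ge Q_k(a)/Q_k(0)-1$. Hence $\limsup_{k\to\infty}\Delta_k\ge1/7$. Corollary~\ref{co2} is proved.
\end{proof}

\end{document}
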